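# The Wishart approximation of M-estimators of scatter: a limit law uniform in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drašković and Pascal proved that, in fixed dimension $m$, the difference between an $M$-estimator of scatter and the sample covariance matrix of the Gaussian cores is asymptotically normal as the sample size $K$ grows. This paper gives a limit law for the linear functionals of that difference which holds uniformly, from fixed $m$ to $m$ proportional to $K$. Its constants come from one scalar equation. For Tyler's estimator the result covers all $2\le m\le K-1$, and the known coefficient $1/m$ becomes $(K+1)/(m(K-m))$. For Student's estimator, asymptotic normality fails when $m/K$ has a positive limit, and an explicit Gaussian variance mixture takes its place. Huber's estimator is also treated.

## I. Introduction

Adaptive filters and detectors depend on an estimate of the scatter matrix of the noise. For Gaussian data, the sample covariance matrix (SCM) has a Wishart law, so their performance can often be computed exactly. For Complex Elliptically Symmetric (CES) data, one uses instead the $M$-estimators of Maronna [2] and Tyler [3]. These are defined implicitly, and their law is mostly known through asymptotics [5], [6].

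Drašković and Pascal [1] coupled CES observations with Gaussian vectors having the same directions, called their cores. In fixed dimension, they obtained a central limit theorem for the difference between an $M$-estimator and the SCM of the cores. One coefficient of the limiting covariance is of order $1/m$ in their examples. This suggests that the Wishart approximation is best in large dimension, where their theorem does not apply.

When $m$ and $K$ are comparable, Couillet, Pascal and Silverstein [7] showed that Maronna's estimator is close in spectral norm to a weighted SCM. Zhang, Cheng and Singer [8] treated Tyler's estimator, and Romanov, Kur and Nadler [9] proved non-asymptotic concentration of the weights. Franks and Moitra [10] and Lau and Ramachandran [11] obtained near-optimal and optimal error bounds for Tyler's estimator. Closest to our question, Couillet, Kammoun and Pascal [12] showed that bilinear forms of the difference between a regularized Tyler estimator and its equivalent are $o(K^{-1+\varepsilon})$. These results bound the error but do not give its law.

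This paper makes three contributions. First, it gives the law of the error at its own scale, uniformly in the dimension. Second, it evaluates this law for the three usual estimators, which shows that both the constants and the normality in [1] can fail when $m/K\not\to0$. Third, it determines when the gain of a factor $\sqrt m$ anticipated in [1] occurs.

Section II sets out the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

*Notations.* The conjugate transpose is $^*$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and sd is the standard deviation. For an $m\times m$ matrix, $\langle A\rangle=\operatorname{tr}A/m$ and $A^\circ=A-\langle A\rangle I$. For $x\in\mathbb R^K$, $\bar x$ is the mean of the entries and $x^\circ=x-\bar x\mathbf 1$. Functions and products of such vectors act entrywise. The Gamma law of shape $n$ and scale 1 is $\Gamma(n)$. Constants $C$, and those implicit in $\asymp$, do not depend on $m$ or $K$. "With high probability" (w.h.p.) means with probability tending to one.

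## II. Problem formulation

### A. CES distributions and Gaussian cores

For each $m\ge2$, fix the law of a pair $(Q,G)$ with $Q>0$ and $G\sim\Gamma(m)$. Let $u$ be uniform on the unit sphere of $\mathbb C^m$ and independent of $(Q,G)$. Given independent copies of $(Q,G,u)$ and a positive definite matrix $M=AA^*$, put
$$z_k=\sqrt{Q_k}\,Au_k,\qquad x_k=\sqrt{G_k}\,Au_k,\qquad \widehat M_{SCM}=\frac1K\sum_{k=1}^Kx_kx_k^* .$$
The $z_k$ are the observations and the $x_k$ are their cores. The dependence between $Q$ and $G$ is arbitrary. This includes both couplings used in [1]: $Q$ independent of $G$, and $Q=\tau G$ with an independent texture $\tau$.

### B. M-estimators

For each $m$, fix a weight $\varphi>0$ and let $\psi(t)=t\varphi(t)$. The estimator and its normalized version are
$$\widehat M=\frac1K\sum_{k=1}^K\varphi(z_k^*\widehat M^{-1}z_k)z_kz_k^*,\qquad \widetilde M=\frac{m\widehat M}{\operatorname{tr}(M^{-1}\widehat M)}.$$
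Let $\sigma_\infty$ solve $E\psi(\sigma_\infty Q)=m$, and set
$$\psi_0=\psi(\sigma_\infty Q),\qquad \mu=\frac{E[\sigma_\infty Q\,\psi'(\sigma_\infty Q)]}m,\qquad \kappa=\frac{m+1}{m+\mu},\qquad p(t)=\frac{\psi(e^t)}m .$$
In the following conditions, $L>1$ does not depend on $m$.

- **(H1)** The weight $\varphi$ is nonincreasing, $\psi$ is nondecreasing, and $\psi\le Lm$. Either $\psi\equiv m$ (Tyler's case), or $\varphi$ is bounded, $\sup\psi>m$, $\psi$ is almost surely differentiable at $\sigma_\infty Q$, and $\mu>0$.
- **(H2)** Either $\operatorname{Var}(\psi_0)/m\to\infty$ as $m\to\infty$, or the following holds for every $C$: among the variables $(\psi(tQ)-m)^2/m$, with $m\ge2$ and $t>0$, those of mean at most $C$ are uniformly integrable.
- **(H3)** The function $p$ is $C^3$, with $p'>0$ and $|p''|,|p'''|\le Lp'$. Moreover, $\|\psi_0-m\|_{L^4}\le L\min\{\operatorname{sd}\psi_0,\ m\mu\}$.

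Under (H1), a solution exists almost surely for $K>m$ [3]–[5]. Condition (H2) is of Lindeberg type and is not used when $m=o(K)$. For Gaussian data it follows from (H1), because $|\psi(tG)-\psi(tm)|\le Lm|\log(G/m)|$. Condition (H3) is used only for the unnormalized estimator.

The dimension $m$ is called *admissible* for $K$ if $\sup\psi\le(1-1/L)K$. This is a uniform version of the condition relating $\sup\psi$ to the aspect ratio in [7].

### C. The result in fixed dimension

For a Hermitian matrix $B\ne0$, write
$$\alpha_0=\operatorname{tr}(BM),\qquad \alpha_1=\big(\operatorname{tr}(BMBM)-\alpha_0^2/m\big)^{1/2}.$$
Theorem III.1 of [1] says that, for fixed $m$ and every $B$,
$$\sqrt K\operatorname{tr}B(\sigma_\infty\widehat M-\widehat M_{SCM})\xrightarrow{d}\mathcal N(0,\ \sigma_0^\infty\alpha_0^2+\sigma_1^\infty\alpha_1^2),\tag{1}$$
where
$$\sigma_1^\infty=\frac{E(\kappa\psi_0-G)^2}{m(m+1)},\qquad \sigma_0^\infty=\frac{\operatorname{Var}(\psi_0/\mu-G)}{m^2}.$$
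Expanding the squares shows that the two coefficients of [1] are $\sigma_1^\infty$ and $\sigma_0^\infty-\sigma_1^\infty/m$.

## III. Main contribution

### A. M-estimators

Let $H$ be independent of $(Q,G)$, with $(K-m)H\sim\Gamma(K-m)$. For $s>0$, let $d_s$ be the unique solution of
$$\frac{d_s}{1-\psi(d_s)/K}=\frac{sQ}{H}.\tag{2}$$
Choose $s$ so that $E\psi(d_s)=m$, and define
$$\omega=Q\varphi(d_s),\qquad \sigma=\frac m{E\omega},\qquad \sigma_1=\frac{E(\kappa\sigma\omega-G)^2}{m(m+1)}.\tag{3}$$
Under (H3), also let $\lambda=-\partial_sE[Q\varphi(d_s)]\big/\partial_sE[\psi(d_s)]$, evaluated at this $s$.

**Theorem III.1.** *Assume (H1) and (H2), and consider either of the following cases:*

*(i) $D=\widetilde M-\widehat M_{SCM}$ and $\sigma_0=1/m$;*

*(ii) (H3) holds, $D=\sigma\widehat M-\widehat M_{SCM}$ and $\sigma_0=m^{-2}\operatorname{Var}\big(\sigma\omega+\sigma\lambda\psi(d_s)-G\big)$.*

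*Let $Z_0,Z_1$ be independent standard real normal variables, and put*
$$\Xi=\alpha_0\sqrt{\sigma_0}\,Z_0+\alpha_1\sqrt{\sigma_1+\frac{\sigma_0Z_0^2}{K}}\;Z_1,\qquad N^2=\Big(\sigma_0+\frac1m\Big)\alpha_0^2+\Big(\sigma_1+\frac1m\Big)\alpha_1^2 .$$
*As $K\to\infty$, the Lévy distance between the laws of $\sqrt K\operatorname{tr}(BD)/N$ and $\Xi/N$ tends to zero, uniformly over all admissible $m$, all $M$ and all Hermitian $B\neq0$.*

**Remark III.1.** For fixed $m$, one has $\sigma_1\to\sigma_1^\infty$. In case (ii), also $\sigma_0\to\sigma_0^\infty$ and $\sigma/\sigma_\infty=1+O(1/K)$, so (1) is recovered. Appendix A shows that (1) itself needs only (H1).

**Remark III.2.** If $\sigma_0$ and $\sigma_1$ are at least of order $1/m$, then $N\asymp\operatorname{sd}\Xi$ for every $B$. This always holds for the independent coupling, where $\sigma_0\ge1/m$ and $\sigma_1\ge1/(m+1)$.

*Proof sketch.* The estimator is a weighted sum of the matrices $u_ku_k^*$. A maximum principle places its weights near weights that depend only on the $Q_k$. The remaining error matters only if $m\asymp K$ and $\operatorname{Var}\psi_0=O(m)$. In that case it is described by quadratic forms of an inverse Wishart matrix, which produce the variable $H$ in (2). Unitary invariance then makes the traceless part of $D$ conditionally Gaussian. Its conditional variance contains the squared error of scale, which is the term $\sigma_0Z_0^2/K$. The full proof is in Appendix A.

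### B. Particular cases

*1) Tyler's estimator.* Here admissibility can be dropped.

**Corollary III.1.** *Let $\psi\equiv m$. As $K\to\infty$, the law of*
$$\frac{\sqrt K\operatorname{tr}B(\widetilde M-\widehat M_{SCM})}{\sqrt{\alpha_0^2/m+\sigma_1\alpha_1^2}},\qquad \sigma_1=\frac{K+1}{m(K-m)},$$
*tends to $\mathcal N(0,1)$, uniformly over $2\le m\le K-1$, $M$ and $B\ne0$.*

In the next two corollaries, $m\to\infty$, $m/K\to\gamma_0\in[0,1)$, $\alpha_0=0$ and $\alpha_1=1$. For $M=I$, this covers the off-diagonal entries.

*2) Student's M-estimator.* Let $\varphi(t)=(m+\nu/2)/(t+\nu/2)$ with $\nu>0$ fixed. Let the data be $t$-distributed, that is, $Q=\tau G$ with $\nu/(2\tau)\sim\Gamma(\nu/2)$. This is the setting of Corollary III.1 of [1].

**Corollary III.2.** *One has*
$$\sqrt{mK}\operatorname{tr}B(\widehat M-\widehat M_{SCM})\xrightarrow{d}\Big(\frac1{1-\gamma_0}+\frac{2\gamma_0}{\nu}Z_0^2\Big)^{1/2}Z_1 .$$
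*The limit is Gaussian if and only if $\gamma_0=0$.*

*3) Huber's M-estimator.* Let $Q=G$ and $\psi(t)=m\min(t,G_q)/E\min(G,G_q)$, where $G_q$ is the $q$-quantile of $G$ and $q\in(0,1)$ is fixed.

**Corollary III.3.** *Let $Z$ be standard normal with $q$-quantile $z_q$, and let $t_*$ solve $\sqrt{1-\gamma_0}\,E(t_*-Z)_+=E(z_q-Z)_+$. Then*
$$\sqrt{mK}\operatorname{tr}B(\widetilde M-\widehat M_{SCM})\xrightarrow{d}\mathcal N\Big(0,\frac{\operatorname{Var}[(Z-t_*)_+]}{1-\gamma_0}\Big).$$

The corollaries are proved in Appendices B and C.

### C. Discussion

1. Put $v^2=\operatorname{Var}(\psi_0)/m^2+1/m$. By (5) below, $\sigma_1+1/m\asymp v^2$. Hence the functionals with $\alpha_0=0$ and $\alpha_1=1$ are $O_P((mK)^{-1/2})$ exactly when $\operatorname{Var}\psi_0=O(m)$. This rate was proposed informally in [1] for all robust estimators. It fails, for example, when $\psi(t)=m\phi(t/m)$ for a fixed strictly increasing $\phi$ and the texture is nondegenerate.

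2. The same estimate gives $|\sqrt{\sigma_1}-\sqrt{\sigma_1^\infty}|\le Cv\sqrt{m/K}$. Thus the first coefficient of [1] remains valid whenever $m=o(K)$. This range is sharp, since $\sigma_1/\sigma_1^\infty=(K+1)/(K-m)$ for Tyler's estimator.

3. The theorem gives no rate of convergence. If $\operatorname{sd}\Xi=o(N)$, it says only that the functional is $o_P(N)$. The range $m/K\to1$ is covered for Tyler's estimator only.

## IV. Conclusions

The comparison of an $M$-estimator with the SCM of its Gaussian cores extends to growing dimension with two changes. An independent Gamma variable of shape $K-m$ enters the constants. In addition, the error on the scale of the estimator enters the variance of its traceless part, which can destroy normality. Trace normalization removes the second effect but not the first.

## Appendix A. Proof of Theorem III.1

### 1) Reductions

By affine equivariance, take $M=A=I$. Rescaling $Q$ changes none of $D,\sigma_0,\sigma_1$, so take $s=1$. Write $\gamma=m/K$, $g=G/m$, $\ell=\log Q$ and $t_\infty=\log(\sigma_\infty Q)$. Following the change of variable of [7], define functions $X$ and $U$ on $\mathbb R$ by
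$$X\big(t-\log(1-\gamma p(t))\big)=p(t),\qquad U=\frac X{1-\gamma X}.$$
By (H1), $p$ and $X$ are nondecreasing and $L$-Lipschitz, and $\log U$ is nondecreasing and 1-Lipschitz. By admissibility, $X\le U\le L^2$ and $U$ is a bi-Lipschitz function of $X$. The variables
$$\chi=X(\ell-\log H)=\psi(d_s)/m,\qquad W=\sigma HU(\ell-\log H)=\sigma\omega/m$$
have mean one. Also $\sigma\asymp1$ and $\|\log H\|_{L^q}=O(K^{-1/2})$ for each $q$.

If $F$ is nondecreasing and $L$-Lipschitz, then
$$EF(\xi)=EF(\xi')\quad\Longrightarrow\quad\|F(\xi)-F(\xi')\|_{L^2}\le L\operatorname{sd}(\xi-\xi').\tag{4}$$
Indeed, the square of the left side is at most $L\operatorname{Cov}(F(\xi)-F(\xi'),\xi-\xi')$.

Applying (4) with $F=X$, and then with $F=p$, gives
$$\|\chi-p(t_\infty)\|_{L^2}\le C\big(K^{-1/2}+\gamma\min\{\operatorname{sd}p(t_\infty),\operatorname{sd}\chi\}\big).$$
Since $W=\sigma H\chi/(1-\gamma\chi)$ and $|\kappa-1|\le1/m$, it follows that
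$$\operatorname{Var}\chi+\tfrac1m\asymp\operatorname{Var}W+\tfrac1m\asymp\sigma_1+\tfrac1m\asymp v^2,\qquad\|W-p(t_\infty)\|_{L^2}\le Cv\sqrt\gamma .\tag{5}$$

For $w\in\mathbb R^K$, let $M_w=\gamma\sum_kw_ku_ku_k^*$. Then $\langle M_w\rangle=\bar w$ and $\widehat M_{SCM}=M_g$. For positive $w$, let $R=M_w^{-1}$, and let $R_k$, $R_{kl}$ be the inverses with the indicated terms omitted. Define
$$Y_k(w)=\log u_k^*R_ku_k,\qquad h_k(w)=\gamma w_ku_k^*Ru_k=\frac{\gamma w_ke^{Y_k}}{1+\gamma w_ke^{Y_k}},$$
$$T_{kj}=\gamma w_j|u_j^*R_ku_k|^2e^{-Y_k}\quad(j\ne k),\qquad T_{kk}=0 .$$
One has $\sum_kh_k=m$. The matrix $T$ is stochastic. It is reversible for the probability $\pi_k\propto h_k(1-h_k)$, because $h_k(1-h_k)T_{kj}=\gamma^2w_kw_j|u_j^*Ru_k|^2$ for $j\ne k$.

The map $Y$ is nonincreasing, and $Y(e^tw)=Y(w)-t\mathbf 1$. Multiplying $w$ by $e^\delta$ changes $R_k^{-1}$ by a factor between $e^{\pm\|\delta\|_\infty}$ in the positive semidefinite order. Expanding the inverse and the logarithm therefore gives
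$$\|Y(we^\delta)-Y(w)+T\delta\|_\infty\le C\|\delta\|_\infty^2\qquad(\|\delta\|_\infty\le1).\tag{6}$$

A solution of the estimating equation is $\widehat M=M_w$, with $w_k=Q_k\varphi(d_k)/m$ and $d_k=z_k^*\widehat M^{-1}z_k$. Here $h_k=\psi(d_k)/K$ and $d_k=Q_k(1-h_k)e^{Y_k}$. Hence
$$y=Y(w),\qquad w=e^{-y}U(\ell+y),\qquad\overline{X(\ell+y)}=1.\tag{7}$$

The vector $\tilde w=w/\bar w$ is unique, by a convexity argument as in [13]. By the Cauchy–Binet formula, $\theta\mapsto\log\det M_{e^\theta}$ is almost surely strictly convex in every nonconstant direction, and its gradient is $h$. By (H1), two solutions satisfy $\sum_k(h_k-h_k')(\log w_k-\log w_k')\le0$, so they are proportional. Under (H3), the last equation of (7) also fixes the scale. Consequently $\tilde w$, and in case (ii) also $w$, is *invariant*: it is unchanged when all the $u_k$ are multiplied by the same unitary matrix.

It suffices to prove the theorem along subsequences in each of three regimes:

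- **(F)** $m$ is fixed;
- **(I)** $m\to\infty$ and $Kv^2\to\infty$;
- **(II)** $Kv^2$ is bounded.

In regime (II), $m\asymp K$ and $v^2\asymp1/K$. Moreover $\operatorname{Var}\psi_0=O(m)$, so the second alternative of (H2) holds.

### 2) Random matrix estimates

Write $\xi=O_*(a)$ if, for each $q$, $\|\xi\|_{L^q}\le C_qa$ for large $K$, uniformly in the indices. For deterministic $F,F',f$, we use the standard facts
$$u^*Fu-\langle F\rangle=O_*(\|F^\circ\|_F/m),\qquad f^*u=O_*(\|f\|/\sqrt m),$$
$$E[u^*Fu\;u^*F'u]=\frac{\operatorname{tr}FF'+\operatorname{tr}F\operatorname{tr}F'}{m(m+1)}.\tag{8}$$

Call a positive deterministic vector $w$ *regular* if $\|w\|_\infty\le C$ and at least $\max\{K/C,(1+1/C)m\}$ of its entries are at least $1/C$.

**Lemma A.1.** *Let $w$ be regular and put $\zeta(w)=Y(w)-\log\langle R\rangle\mathbf 1$.*

*(a) One has $\zeta_k=O_*(K^{-1/2})$, and $x^T\zeta=O_P(\|x\|K^{-1/2})$ for deterministic $x$. If $w'$ is also regular, then $\zeta_k(w)-\zeta_k(w')=O_*((1+\|w-w'\|)/m)$.*

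*(b) W.h.p., $\sum_j\min(T_{kj},T_{lj})\ge1/C$ for all $k,l$.*

*(c) There is a random vector $\varpi$ with $\|T-\mathbf 1\varpi^T\|=O_P(m^{-1/4})$.*

*Proof.* Bernstein's inequality on a net [17, Ch. 4] gives $\|M_w-\bar wI\|=O_*(\sqrt\gamma)$, and $P(\|M_w\|>x)\le e^{-Kx/C}$ for $x\ge C$.

For a unit vector $f$, the variable $m|f^*u|^2$ has density at most one. So $P(f^*R_{kl}^{-1}f\le4t)\le(Ct)^n$, where $n$ counts the remaining weights that are at least $1/C$. On the event $\|M_w\|\le t^{-\varepsilon}$, use a net of cardinality $(9t^{-1-\varepsilon})^m$. For small $\varepsilon$ one has $n-(1+\varepsilon)m\ge K/C$, and therefore
$$P(\|R_{kl}\|\ge1/t)\le(Ct)^{K/C}.$$
Thus $M_w,R,R_k,R_{kl}$ have norms $O_*(1)$, and these norms are at most $C$ outside an event of exponentially small probability.

(a) Put $\zeta_k'=u_k^*R_ku_k-\langle R_k\rangle$. Since $\|R_k^\circ\|_F=O_*(\sqrt{m\gamma})$, we have $\zeta_k'=O_*(K^{-1/2})$. Omitting one term changes an inverse by a rank-one matrix of norm $O_*(\gamma)$. Hence
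$$\zeta_k=\zeta_k'/\langle R\rangle+O_*(1/K).$$
For the same reason, $\zeta_k'$ is within $O_*(1/K)$ of $u_k^*R_{kl}u_k-\langle R_{kl}\rangle$, which does not depend on $u_l$. Both of these variables are centered in $u_k$. Therefore $E\zeta_k'\zeta_l'=O(K^{-2})$ for $k\ne l$, and the first two claims follow.

For the third, the resolvent identity bounds $\|R_k(w)-R_k(w')\|_F$ and $\|R(w)-R(w')\|_F$ by $O_*(\|w-w'\|)$. Apply the quadratic form estimate to the difference.

(b) Fix $k\ne l$, and let $f_j=\sqrt mR_{kl}u_j$ for $j\ne k,l$. Then $K^{-1}\sum_jw_jf_jf_j^*=R_{kl}$. So the function
$$\Lambda(u,u')=\Big(\frac1K\sum_{j\ne k,l}w_j\min(|f_j^*u|^2,|f_j^*u'|^2)\Big)^{1/2}$$
is $\|R_{kl}\|^{1/2}$-Lipschitz in each argument. The Sherman–Morrison formula gives
$$R_ku_k=R_{kl}\big(u_k+O_*(K^{-1/2})\,u_l\big).\tag{9}$$
It is thus enough to show that $\Lambda(u_k,u_l)\ge1/C$ with failure probability $o(K^{-2})$.

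If $m\ge K^{1/3}$, condition on the other vectors. The density bound gives $E\Lambda^2\ge1/C$, and concentration on the sphere gives failure probability $Ce^{-m/C}$.

If $m<K^{1/3}$, then $\|f_j-\sqrt mu_j/\bar w\|=O_*(K^{-1/6})$. Given $u_k,u_l$, the events $\{m\min(|u_j^*u_k|^2,|u_j^*u_l|^2)\ge1/4\}$ are independent and have probability at least $1/2$. Hoeffding's inequality concludes.

(c) Take $\varpi_j=w_j\|Ru_j\|^2/(K\langle R\rangle)$ and $S=T-\mathbf 1\varpi^T$. All entries of $S$ are $O_*(1/K)$. For $j\ne k,l$, put $F_j=w_j(f_jf_j^*)^\circ$. By (9) and the bound $\|(R-R_{kl})u_j\|=O_*(m^{-1/2})$,
$$KS_{kj}=u_k^*F_ju_k/\langle R_{kl}\rangle+O_*(m^{-1/2}).$$
By (8), the second moment of $\sum_j(u_k^*F_ju_k)(u_l^*F_ju_l)$ over $u_k,u_l$ is
$$\sum_{i,j}\frac{(\operatorname{tr}F_iF_j)^2}{m^2(m+1)^2}.$$
Here $\max_{i,j}|\operatorname{tr}F_iF_j|\le Cm^2\|R_{kl}\|^4$ and $\sum_{i,j}|\operatorname{tr}F_iF_j|\le2K^2m\|R_{kl}\|^2$. Hence $E(SS^T)_{kl}^2\le C/(K^2m)$ for $k\ne l$. The diagonal entries of $SS^T$ are $O_*(1/K)$. So $E\|S\|^4\le E\|SS^T\|_F^2\le C/m$. ∎

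**Lemma A.2.** *If $m\to\infty$, then $\|M_x^\circ\|_F^2=\gamma^2\|x\|^2(1+o_P(K/m))$, uniformly in $x\in\mathbb R^K$.*

*Proof.* We have $\|M_x^\circ\|_F^2=\gamma^2x^T((1-1/m)I+J)x$, where $J_{kl}=|u_k^*u_l|^2-1/m$ for $k\ne l$ and $J_{kk}=0$. In $E\operatorname{tr}J^4$, a cycle with four distinct indices contributes $(m^2-1)/(m(m+1))^4$, by (8). There are at most $2K^3$ other nonzero terms, each $O(m^{-4})$. So $E\|J\|^4\le C(K/m)^4(m^{-2}+K^{-1})$. ∎

The next lemma uses the eigenfunction method of E. Meckes [14]. Closely related bounds appear in [15].

**Lemma A.3.** *Let $B,D$ be traceless Hermitian matrices and let $V$ be Haar distributed on $SU(m)$. Then $F=\operatorname{tr}(BVDV^*)$ is centered, with variance $a^2=\|B\|_F^2\|D\|_F^2/(m^2-1)$. Its Wasserstein distance to $\mathcal N(0,a^2)$ is at most $C\|B\|\|D\|/m$.*

*Proof.* The moments follow from Schur orthogonality. For the Frobenius metric, $F$ is an eigenfunction of the Laplacian with eigenvalue $-2m$. So $E[F\phi(F)]=E[\phi'(F)|\nabla F|^2]/(2m)$ for smooth $\phi$, and Stein's lemma bounds the distance by $\operatorname{sd}(|\nabla F|^2)/(2ma)$.

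The function $|\nabla F|^2=\|[B,VDV^*]\|_F^2$ has gradient of norm at most $8\|B\|\|D\||\nabla F|$. The Poincaré constant of $SU(m)$ is at most $C/m$ [18], and $E|\nabla F|^2=2ma^2$. Hence $\operatorname{sd}(|\nabla F|^2)\le C\|B\|\|D\|a$. ∎

### 3) Stability of the weights

Let $y_0$, a function of the $Q_k$ only, solve $\overline{X(\ell+y_0)}=1$. Put $w^0=U(\ell+y_0)$. At least $K(1-1/(2L))/\sup X$ entries of $w^0$ are at least $1/(2L)$. Since $\sup X\le\min\{L,(1-1/L)/\gamma\}$, the vector $w^0$ is regular conditionally on the radii $(Q_k,G_k)$. From now on, $T,\pi,\zeta$ refer to $w^0$, and $\eta=y-y_0\mathbf 1$.

**Lemma A.4.** *After multiplying $w$ by a scalar that preserves (7), which is unnecessary under (H3), one has*
$$\|\eta\|_\infty=O_P(K^{-2/5}),\qquad\|\tilde w-w^0/\overline{w^0}\|=O_P(1),\tag{10}$$
$$\|(\eta-\zeta)^\circ\|=O_P(m^{-1/4})\|\eta\|+o_P(1).\tag{11}$$

*Proof.* The argument refines the comparison at extremal indices used in [7], [12]. Lemma A.1(b) plays the role that expansion plays in [10], [11].

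Write $e^{y_0}w=w^0e^{-\beta}$. Since $\log U$ is nondecreasing and 1-Lipschitz, $\beta_k$ lies between $0$ and $\eta_k$. By (7), $\eta=Y(w^0e^{-\beta})$.

Suppose all the $\eta_k$ have the same strict sign. The equality $\overline{X(\ell+y)}=\overline{X(\ell+y_0)}$ then forces $X$ to be constant between $\ell_k+y_0$ and $\ell_k+y_k$ for every $k$. We may therefore rescale $w$, preserving (7), until one $\eta_k$ vanishes. So assume
$$\eta_l=\min\eta\le0\le\max\eta=\eta_k,$$
and put $\Omega=\eta_k-\eta_l$. All the $\beta_j$ lie in $[\eta_l,\eta_k]$.

Let $\mathcal J=\{j:\beta_j\le(\eta_k+\eta_l)/2\}$ and $\varepsilon=\min(\Omega/2,\varepsilon_0)$, with $\varepsilon_0$ a small constant. Then $\eta_l+\varepsilon1_{\mathcal J^c}\le\beta\le\eta_k-\varepsilon1_{\mathcal J}$. Monotonicity of $Y$ and (6) give
$$0\le Y_k(w^0)-\varepsilon\sum_{j\in\mathcal J}T_{kj}+C\varepsilon^2,\qquad 0\ge Y_l(w^0)+\varepsilon\sum_{j\notin\mathcal J}T_{lj}-C\varepsilon^2 .$$
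Subtract and use Lemma A.1(b). For small enough $\varepsilon_0$, w.h.p. $\varepsilon\le C\|\zeta\|_\infty$. Hence $\Omega=O_P(K^{-2/5})$.

Now $\|Y(w^0)\|_\infty\le2\Omega$, so $\pi_j\asymp w_j^0/K$. By (6),
$$\eta=Y(w^0)+T\beta+O(\Omega^2)\tag{12}$$
entrywise. Together with Lemma A.1(c), this proves (11).

Next, expand the identity $\sum_jh_j(w^0)=m=\sum_j\gamma w_j^0/(1+\gamma w_j^0)$ in the variables $Y_j(w^0)$. This gives $\sum_j\pi_jY_j(w^0)=O(\Omega^2)$. Take the $\pi$-inner product of (12) with $\beta$, and use $\beta_j\eta_j\ge\beta_j^2$:
$$\langle\beta,(I-T)\beta\rangle_\pi\le\operatorname{Cov}_\pi(\beta,\zeta)+O(\Omega^3).$$
By Lemma A.1(b), $T$ contracts oscillations by a factor $1-1/C$. Being reversible, it has spectral gap at least $1/C$. Hence $\operatorname{Var}_\pi\beta=O_P(1/K)$, and a multiple of $w$ is within $O_P(1)$ of $w^0$.

Finally, the map $x\mapsto x/\bar x$ is $O(1)$-Lipschitz on $\{\bar x\ge1/C,\ \|x\|\le C\sqrt K\}$. This gives (10). ∎

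### 4) A scalar equivalent of the weights

We introduce variables $H_1,\dots,H_K$, each distributed as $H$ and jointly independent of the radii. In regime (I), take them independent of each other and of the data.

In regime (II), let $g'$ be an independent copy of the vector $g$, and put
$$H_k=\frac K{K-m}\,e^{-Y_k(g')}.$$
We use a classical fact. If $S$ is a standard $m\times m$ complex Wishart matrix with $n$ degrees of freedom and $P$ is $m\times j$ of rank $j$, then $(P^*S^{-1}P)^{-1}$ is Wishart with $n-m+j$ degrees of freedom and scale $(P^*P)^{-1}$.

With $j=1$, this gives the law of $H_k$. Now take $P=[u_1,u_2]$ and $S=KR_{12}(g')^{-1}$. The scale matrix has diagonal entries $1+O_P(1/K)$ and off-diagonal entries $O_P(K^{-1/2})$. Also $u_1^*(R_1-R_{12})u_1=O_P(1/K)$, and likewise for $u_2$. It follows that $\sqrt{K-m}(\log H_1,\log H_2)$ tends to a pair of independent standard normals.

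This yields a law of large numbers in regime (II). Let $F_k=F(Q_k,G_k,\sqrt K\log H_k)$, where $F$ may depend on $K$. Suppose that $F$ is uniformly Lipschitz on bounded sets of its last argument, and that $F_1^2$ is uniformly integrable. After truncation, the covariances between distinct indices tend to zero. Therefore
$$\bar F=EF_1+o_P(1),\qquad\overline{F^2}=EF_1^2+o_P(1),\qquad\|F\|_\infty=o_P(\sqrt K),\tag{13}$$
where the last claim is a union bound.

Put $\chi_k(t)=X(\ell_k+t-\log H_k)$ and $W_k=\sigma H_kU(\ell_k-\log H_k)$. The relation $X(x)=p(x+\log(1-\gamma X(x)))$ and the monotonicity and Lipschitz property of $p$ imply
$$|X(x)-1|\asymp|p(x+\log(1-\gamma))-1|.$$
Also $|\chi_k(t)-X(\ell_k+t)|\le L|\log H_k|$. So in regime (II), by (H2), the law (13) applies to $\sqrt K(\chi_k(t)-1)$ for any deterministic $t=t_K$ that keeps this variable bounded in $L^2$. By (5), it applies to $\sqrt K(W_k-1)$ and $\sqrt K(W_k-g_k)$ as well.

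**Lemma A.5.** *In regime (I), $\|w^0/\overline{w^0}-W\|=o_P(v\sqrt K)$. In regime (II),*
$$\|(y+\log H)^\circ\|=o_P(1),\qquad\|\tilde w-W\|=o_P(1).\tag{14}$$

*Proof.* Let $\hat t$ solve $\overline{\chi(\hat t)}=1$. We first show that, in both regimes,
$$\|\chi(\hat t)-\chi(0)\|=o_P(v\sqrt K).\tag{15}$$
Fix $\varepsilon>0$. Choose $t_+>0$ so that $\delta=\chi_1(t_+)-\chi_1(0)\ge0$ has $L^2$ norm $\varepsilon v$. If there is no such value, put $t_+=\infty$. Suppose $t_+$ is finite.

- In regime (I), $E\delta\ge\varepsilon^2v^2/L$, while $\operatorname{sd}\overline{\chi(t_+)}=O(v/\sqrt K)=o(v^2)$.
- In regime (II), uniform integrability of $K\delta^2$ keeps $\sqrt KE\delta$ bounded away from zero, while $\overline{\chi(t_+)}=1+E\delta+o_P(K^{-1/2})$ by (13).

In both cases, $\hat t<t_+$ w.h.p. Define $t_-<0$ in the same way. By monotonicity, the left side of (15) is w.h.p. at most $\|\chi(t_+)-\chi(t_-)\|$, whose second moment is at most $4\varepsilon^2v^2K$. This proves (15).

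Let $\widehat W=\sigma HU(\ell+\hat t-\log H)$. Since $\bar W=1+o_P(v)$, (15) shows that $\widehat W$, divided by its mean, is within $o_P(v\sqrt K)$ of $W$. Inequality (4) for the empirical measure gives
$$\|X(\ell+y_0)-\chi(\hat t)\|\le L\|\log H\|=O_P(1).$$
Hence $\|\sigma w^0-\widehat W\|=O_P(1)$, which settles regime (I).

In regime (II), the same bounds give $\|w^0/\overline{w^0}-g'\|=O_P(1)$. The vector $g'$ is regular w.h.p., and $\zeta(\cdot)$ is scale invariant. So Lemma A.1(a) gives $\|\zeta-\zeta(g')\|=o_P(1)$. By (10) and (11), $\|(\eta-\zeta)^\circ\|=o_P(1)$. This proves the first part of (14).

By (4) and (7), it follows that $\|X(\ell+y)-\chi(\hat t)\|=o_P(1)$. So a multiple of $w=e^{-y}U(\ell+y)$ is within $o_P(1)$ of $\widehat W$, which proves the second part. ∎

### 5) The scale

In this step assume (H3). Put $\varsigma=\operatorname{sd}p(t_\infty)/\mu\le L$ and $v_0^2=\varsigma^2+1/m$. Since $\mu\le1$, we have $v_0\ge v$.

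*Deterministic estimates.* Write $X(\ell)=p(t_1)$ with $t_1=\ell+\log(1-\gamma X(\ell))$. Implicit differentiation gives $X'(\ell)\asymp U'(\ell)\asymp p'(t_1)$, and bounds the second and third derivatives of $X$ and $U$ by $CX'$. Expanding $E\chi=1$ gives $EX(\ell)=1+O(EX'(\ell)/K)$. So $EX(\ell+t)=1$ for some $t=O(1/K)$.

Comparing this with $Ep(t_\infty)=1$, strict monotonicity of $p$ gives $|\log\sigma_\infty|\le C$. Therefore $X'(\ell)\asymp p'(t_\infty)$. In particular, $X(\ell)$ is a bi-Lipschitz function of $p(t_\infty)$, and $X^{(j)}(\ell)$, $U^{(j)}(\ell)$ are Lipschitz functions of it for $j\le2$.

Put $\varepsilon_K=1/K+\gamma\mu\varsigma$. Replacing $t_1$ by $\ell+\log(1-\gamma)$ changes $Ep(t_1)$ by $O(\mu\varepsilon_K)$, by Cauchy–Schwarz. So $\sigma_\infty=1-\gamma+O(\varepsilon_K)$. Also $1/\sigma=EU(\ell)+O(1/K)=(1-\gamma)^{-1}+O(\varepsilon_K)$. Hence
$$\sigma/\sigma_\infty=1+O\big((1+\operatorname{sd}\psi_0)/K\big).\tag{16}$$

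By definition, $\lambda=E[H(U-U')(\ell-\log H)]/EX'(\ell-\log H)$. So $\lambda\ge0$ and $1+\lambda\asymp1/\mu$. Define
$$f(\ell,t)=\sigma\big[e^{-t}U(\ell+t)+\lambda(X(\ell+t)-1)\big],\qquad f_j=\partial_t^jf(\ell,0).$$
The preceding bounds give $\operatorname{sd}f_0\asymp\varsigma$, and $\|f_j-Ef_j\|_{L^4}\le C\varsigma$ for $j\le2$. For $1\le j\le3$ they give $|\partial_t^jf|\le C(1+X'(\ell)/\mu)e^{C|t|}$, where the prefactor is bounded in $L^4$.

The definitions of $\sigma$ and $\lambda$ say that $Ef(\ell,-\log H)=1$ and $E\partial_tf(\ell,-\log H)=0$. Moreover $\sigma_0=\operatorname{Var}(f(\ell,-\log H)-g)$. Taylor expansion in $\log H$ yields
$$Ef_1=O(1/K),\qquad Ef_0=1-\frac{Ef_2}{2(K-m)}+O(K^{-3/2}),\qquad\sigma_0=\operatorname{Var}(f_0-g)+o(v_0^2).\tag{17}$$
In particular, $\sigma_0+1/m\asymp v_0^2$.

**Lemma A.6.** *If $m\to\infty$, then $\sigma\bar w-1=\overline{f_0}-Ef_0+o_P(v_0/\sqrt K)$.*

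*Proof.* We have $\overline{X(\ell)}-1=O_P(\mu v_0/\sqrt K)$, and $\overline{X'(\ell)}\asymp\mu$ w.h.p. Hence $y_0=O_P(v_0/\sqrt K)$.

Let $a=X'(\ell+y_0)/\mu$. This vector depends only on the radii, $\bar a\asymp1$ w.h.p., and $\|a\|=O_P(\sqrt K)$. Expanding the last equation of (7) gives $a^T\eta=O_P(K^{1/5})$. Lemma A.1(a) gives $a^T\zeta=O_P(1)$. Therefore
$$\sqrt K\,|\overline{\eta-\zeta}|\le O_P(1)\|(\eta-\zeta)^\circ\|+o_P(1).$$
With (11), this gives $\|\eta-\zeta\|\le o_P(1)(1+\|\eta\|)$. Since $\|\zeta\|=O_P(1)$, we obtain $\|y-y_0\mathbf 1-\zeta\|=o_P(1)$.

By (7), $\sigma\bar w=\overline{f(\ell,y)}$. Hence, by (10),
$$\sigma\bar w=\overline{f_0}+\overline{f_1y}+\tfrac12\overline{f_2y^2}+O_P(K^{-6/5}).$$
Here $\overline{f_1}=O_P(v_0/\sqrt K)$, $\|f_1\|=O_P(v_0\sqrt K)$ and $f_1^T\zeta=O_P(v_0)$. So the linear term is $o_P(v_0/\sqrt K)$. Replacing $f_2$ by $Ef_2$ costs $O_P(v_0K^{-4/5})$. By (17), it remains to show that
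$$\overline{y^2}-1/(K-m)=o_P(v_0/\sqrt K).$$
The left side is $O_P(1/K)$, which suffices if $Kv_0^2\to\infty$. If $Kv_0^2$ is bounded, we are in regime (II) and $\bar y=o_P(K^{-1/2})$. Then (13) and (14) give $\overline{y^2}=1/(K-m)+o_P(1/K)$. ∎

### 6) End of the proof

In regimes (I) and (II), write $D=M_\Delta$ with $\Delta=(1+\rho)\tilde w-g$. In case (ii), $\rho=\sigma\bar w-1=O_P(K^{-1/2})$. In case (i), put $\rho=0$, $f_0=0$ and $v_0^2=1/m$. In both cases, $N^2\asymp v_0^2\alpha_0^2+v^2\alpha_1^2$ and
$$\operatorname{tr}(BD)=\alpha_0\bar\Delta+\operatorname{tr}(B^\circ M_\Delta^\circ),\qquad\sqrt K\bar\Delta=K^{-1/2}\sum_k\phi_k+o_P(v_0).\tag{18}$$
Here the $\phi_k$ are independent copies of $f_0-Ef_0+1-g$. They have variance $\sigma_0+o(v_0^2)$ and $L^4$ norm $O(v_0)$. Note also that $E(W-g)^2=\sigma_1+o(v^2)$.

*Regime (I).* By Lemmas A.4 and A.5, $\Delta=W-g+e+e'$. The vector $e$ is invariant, with $\|e\|=O_P(1)$. The vector $e'=w^0/\overline{w^0}-W$ is independent of the $u_k$, with $\|e'\|=o_P(v\sqrt K)$.

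Multiply all the $u_k$ by an independent Haar matrix. By Lemmas A.2 and A.3, $e$ contributes $O_P(\alpha_1K^{-1/2})+o_P(\alpha_1m^{-1/2})=o_P(\alpha_1v)$ to $\sqrt K\operatorname{tr}(B^\circ M_\Delta^\circ)$. By (8), $e'$ also contributes $o_P(\alpha_1v)$. Thus
$$\sqrt K\operatorname{tr}(BD)=K^{-1/2}\sum_k\big[\alpha_0\phi_k+(W_k-g_k)\,m\,u_k^*B^\circ u_k\big]+o_P(N).$$
The two terms in the bracket are centered and uncorrelated. We have $E(W-g)^4\le Cv^2=o(Kv^4)$, so Lyapunov's theorem applies. Since $\sigma_0/K=o(v^2)$, this gives the claim.

*Regime (II).* By (13) and (14),
$$\|\Delta\|^2=K\sigma_1+K\bar\Delta^2+o_P(1),\qquad\|\Delta\|_\infty=o_P(1).$$
Hence $\|D^\circ\|\le2\|M_{\mathbf 1}\|\|\Delta\|_\infty=o_P(1)$. By invariance, $D$ has the law of $VDV^*$ with $V$ an independent Haar matrix. Condition on the data. By Lemmas A.2 and A.3, the law of $\sqrt K\operatorname{tr}(B^\circ VD^\circ V^*)$ is within Wasserstein distance $o_P(\alpha_1v)$ of
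$$\mathcal N\big(0,\ \alpha_1^2(\sigma_1+\bar\Delta^2)\big).$$
By (18) and Lyapunov's theorem, $\sqrt K\bar\Delta/v_0$ is asymptotically distributed as $\sqrt{\sigma_0}Z_0/v_0$. Together these give the law of $\Xi$.

*Regime (F).* By (10) and the law of large numbers, $\widetilde M\to I$ in probability. If $\mu>0$, the identity $\sum_k\psi(d_k)=Km$ and monotonicity then give $\sigma_\infty\widehat M\to I$.

The estimating function for $\sigma_\infty\widehat M$ is
$$S\mapsto\psi(\sigma_\infty Q\,u^*S^{-1}u)\frac{uu^*}{u^*S^{-1}u}-S .$$
Near $I$ it is bounded and Lipschitz, uniformly in $(Q,u)$, and it is almost surely differentiable at $I$. By (8), the derivative of its mean is $-1/\kappa$ on traceless matrices and $-\mu$ on multiples of $I$.

A consistent root of a bounded, locally Lipschitz estimating equation has the usual linear expansion when this derivative is nonsingular [16, Th. 5.21]. Hence
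$$\sqrt K\operatorname{tr}B(\sigma_\infty\widehat M-I)=K^{-1/2}\sum_k\Big[\kappa\psi_{0,k}\,u_k^*B^\circ u_k+\alpha_0\frac{\psi_{0,k}-m}{m\mu}\Big]+o_P(\|B\|).$$
For $\widetilde M$, the second term is absent. In Tyler's case, apply the same theorem to the traceless part of the equation on $\{\langle S\rangle=1\}$. Subtracting the SCM and applying the central limit theorem gives (1), and its analogue for $\widetilde M$ with $\sigma_0=1/m$.

By (5), $\sigma_1\to\sigma_1^\infty$. Under (H3), $X$ and $U$ tend to $p$ together with their first derivatives. So $\lambda\to(1-\mu)/\mu$ and $\sigma_0\to\sigma_0^\infty$. Finally, (16) allows $\sigma_\infty$ to be replaced by $\sigma$. ∎

## Appendix B. Proof of Corollary III.1

For $\psi\equiv m$, (2) and (3) give $\kappa\sigma\omega=(m+1)H$. With $r=K-m$,
$$\sigma_1=\frac{(m+1)(r+1)}{mr}-1=\frac{K+1}{mr}.$$
Theorem III.1(i) covers sequences with $\limsup m/K<1$. It remains to treat $r=o(K)$, for which we use the classical Naimark complement, or Gale duality.

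The kernel of $\mathsf X=[x_1,\dots,x_K]$ is a uniformly distributed $r$-dimensional subspace. On an extended probability space, there is therefore a standard complex Gaussian $r\times K$ matrix $\mathsf X'$ with $\mathsf X\mathsf X'^*=0$. Write its columns as $\sqrt{rH_k}\,u_k'$ with unit vectors $u_k'$. The $H_k$ are independent copies of $H$.

Let $\Theta=\operatorname{diag}(w_k/g_k)$. The row spaces of $\mathsf X\Theta^{1/2}$ and $\mathsf X'\Theta^{-1/2}$ are orthogonal complements. Tyler's equation says that the projection on the first has constant diagonal $m/K$. So the projection on the second has constant diagonal $r/K$. This means that $gH/w$ is a vector of Tyler weights for the $u_k'$ in dimension $r$.

Let $w'$ be this vector divided by its mean. Lemma A.4 in dimension $r$ gives $\|w'-\mathbf 1\|=O_P(1)$ and $\|w'-\mathbf 1\|_\infty=o_P(1)$. For $r=1$, simply $w'=\mathbf 1$.

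Since $E(H-1)^4\le C/r^2$,
$$\|H-\mathbf 1\|^2=(1+o_P(1))K/r,\qquad\|H\|_\infty=o_P(\sqrt{K/r}),\qquad\bar H=1+O_P((Kr)^{-1/2}).$$
Also $\|g-\mathbf 1\|=O_P(1)$. As $w\propto gH/w'$, the vector $\Delta=\tilde w-g$ is within $o_P(\sqrt{K/r})$ of $H-\mathbf 1$. Thus $\|\Delta\|^2=(1+o_P(1))K\sigma_1$ and $\|\Delta\|_\infty=o_P(\|\Delta\|)$.

Lemmas A.2 and A.3 now apply as in regime (II). The traceless part is conditionally asymptotically normal with variance $\sigma_1\alpha_1^2$. The trace part is $\alpha_0\sqrt K(1-\bar g)$, which is asymptotically normal with variance $\alpha_0^2/m$. ∎

## Appendix C. Proofs of Corollaries III.2 and III.3

*Student's estimator.* Put $n=\nu/2$, so that $\psi(t)-m=n-n(m+n)/(n+t)$. The variable $n/(n+Q)$ has the Beta$(n,m)$ law. Hence $\sigma_\infty=1$, $m\mu=mn/(m+n+1)$, and $m+n-\psi_0$ tends to $\Gamma(n)$ with all moments. The function $p$ is a multiple of a logistic function, so $|p''|,|p'''|\le p'$. Thus (H1) and (H3) hold, and $\varsigma^2\to1/n$.

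For large $m$, a bound on $E(\psi(tQ)-m)^2/m$ forces $t\ge m^{-1/2}/C$. Then $|\psi(tQ)-m|/\sqrt m\le n+C/(\tau g)$, which is bounded in $L^4$. This gives (H2).

We now use the normalization and estimates of Step 5 of Appendix A. They give $\|\chi-1\|_{L^2}=O(1/m)$. So $\|W-H\|_{L^2}=O(1/m)$ and
$$m\sigma_1=m(\operatorname{Var}H+\operatorname{Var}g)+o(1)\to1/(1-\gamma_0).$$
The difference $t_1-t_\infty$ is bounded and tends to zero in probability, and so does $p'(t_1)$. Hence $\|X(\ell)-p(t_\infty)\|_{L^2}=o(\mu)$, $EX'(\ell)\sim\mu$ and $\sigma\lambda\sim1/\mu$. By (17), $\sigma_0=\varsigma^2+o(1)\to2/\nu$.

Theorem III.1(ii) gives the stated limit for $\sigma\widehat M$. In the original normalization, (16) gives $\sigma=1+O(1/K)$. Since $\operatorname{tr}(B\widehat M)=O_P(K^{-1/2})$, we may replace $\sigma$ by 1. For $\gamma_0>0$, the limit has kurtosis greater than 3, so it is not Gaussian. ∎

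*Huber's estimator.* Conditions (H1) and (H2) hold, the latter because the data are Gaussian. The central limit theorem for $G$ gives $\sqrt m(\sup p-1)\to E(z_q-Z)_+$. For some $x_0$, one has $U(x)=U(\infty)e^{-(x_0-x)_+}$, and $X=U/(1+\gamma U)$.

The variable $Z_K=\sqrt{m(1-\gamma)}\log(g/H)$ tends to $Z$ with all moments. For some deterministic $t_K$, the argument $x=\ell-\log H$ satisfies
$$x-x_0=(Z_K-t_K)/\sqrt{m(1-\gamma)}.$$
If $t_K$ is replaced by a fixed $t$, a first-order expansion gives
$$\sqrt m\,(EX(x)-1)\to E(z_q-Z)_+-\sqrt{1-\gamma_0}\,E(t-Z)_+ .$$
Both sides are decreasing in $t$, and the limit is strictly decreasing. The equation $E\chi=1$ therefore forces $t_K\to t_*$.

Finally, $W$ is proportional to $g\,e^{-(x-x_0)_+}$ and has mean one. Hence $mE(W-g)^2\to\operatorname{Var}[(Z-t_*)_+]/(1-\gamma_0)$, and Theorem III.1(i) concludes. ∎
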